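# Memoized Stochastic Approximation for Strongly Convex Multi-period Simulation Optimization with Drifting Inputs

Claude

*Autonomous unpublished manuscript*

We consider multi-period simulation optimization when the input model drifts independently of the decisions and each replication has a price. For smooth, strongly convex problems with interior optima, we determine the regret and expense caused by simulation, up to constant factors, for every drift path. The answer depends on how often the optimal decision, together with any parameters not handled by likelihood ratios, returns near its current value. We propose Memoized Stochastic Approximation (**MeSA**), which attains this cost, plus a term for input estimation error, without knowing the path or the horizon. Conversely, under independent Gaussian output noise, no algorithm achieves a smaller order of cost on all small smooth perturbations of a given problem, even if it is told the path in advance. The input distribution may range over an infinite-dimensional family whose likelihood ratios have sufficiently many bounded moments. The constants do not depend on the dimension of that family, but may be exponential in the number of decision variables and remaining parameters.

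As an application, suppose third derivatives are bounded and the drift is a random walk for which the data support an average sub-optimality of order $1/N$. Then one black-box replication per period attains that order over any horizon of at least $N^{3/2}$ periods. In a Gaussian model with $N^2$ periods, the necessary and sufficient effort has order $N^{7/4}$, $N^2/\log N$, or $N^2$ for one, two, or more decision variables, respectively.

Additional Key Words and Phrases: multi-period simulation optimization, nonstationary input models, reuse of simulation output, local minimax bounds

## 1 INTRODUCTION

This paper studies simulation optimization (SO) for a system whose inputs change over time. A simulator is recalibrated from streaming data, and a decision must be implemented in every period. He, Shanbhag, and Song [9] introduced this *multi-period* SO problem and asked how little simulation suffices to keep the decisions as accurate as the data allow. For stationary inputs and a strongly convex objective, they attain expected sub-optimality $O(1/N)$ after $N$ observations. Their simulation effort grows like $N$ with an unbiased gradient estimator and like $N^{3/2}$ with simultaneous perturbation. They name nonstationary and nonparametric input models as open directions. Their motivating application shows why these matter.

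- An emergency medical service chooses the location of a mobile station. The location has two coordinates, whereas the spatial distribution of calls has many parameters and may never settle. Many different call patterns lead to nearly the same best location. Must the provider pay for new simulations whenever the calls change?

We write the problem faced in one period as

$$\min_{x\in\mathcal X}\ f_P(x,\theta),\qquad f_P(x,\theta):=\int F(x,\theta,\omega)\,P(d\omega).$$

The input model has two parts, either of which may be absent. The vector $\theta$ contains parameters passed directly to the simulator, as in [9]. The distribution $P$ governs random inputs $\omega$ that the user generates and can therefore reweight. Both parts may drift.

Drift limits the useful life of data. If only the last $N$ observations are informative, it is natural to solve a new problem every $N$ observations. At the black-box effort of [9], this takes $N^{1/2}$ replications per observation indefinitely. A replication, however, remains informative for as long as the system stays near, or returns to, the place where it was run. We determine how much can be saved in this way.

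### 1.1 Literature review

Streaming input data are treated in [9], in the Bayesian gradient method of [12], and in ranking and selection [21]. In these works the unknown parameter is fixed. Minimax rates for a single SO problem are studied in [6, 17].

Nonstationary stochastic optimization is analyzed under a variation budget in [3, 22] and under bounds on the movement of the minimizer in [5]. There the learner observes a changing objective, but cannot query a fixed simulator at inputs of its choice.

The closest models treat the input as a context. Offline simulation for online application [10] builds a decision rule before the contexts arrive. Contextual bandit methods [1, 18] exploit similarity between contexts, and [18] adapts to where they fall. In those methods each sample is taken at the implemented decision, so there is no separate simulation effort to control. Green simulation [7, 8] reuses replications through likelihood ratios, and [13] analyzes such reuse within stochastic gradient descent.

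We borrow several tools: geometrically growing batches [16], polynomial kernels [17], likelihood ratio reuse [8], and the rent-or-buy principle of online facility location [14]. Our critical radius and Lemma 3.1 adapt the facility location arguments of [2, 15]. The lower bound uses Assouad's method [20].

**Gaps.** To our knowledge, three questions remain open. (i) *Effort:* How much simulation does a given drift path require? (ii) *Foresight:* How much is lost by not knowing the path? (iii) *Input dimension:* Must the effort reflect the complexity of the input model, or only that of the decision?

### 1.2 Contributions

We work under Assumptions 1–3 below, which require strong convexity, smoothness, interior optima, and moment bounds.

(i) We propose **MeSA** and show that its regret plus simulation expense is $O(\Phi_\lambda+\mathcal E_T)$ on every path. Here $\Phi_\lambda$ is an explicit functional of the path, and $\mathcal E_T$ is the error due to input estimation.

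(ii) Under independent Gaussian output noise, we prove a local minimax lower bound of order $\Phi_\lambda$ around every problem and every path. It also applies to algorithms that know the path and simulate ahead of time. Foresight therefore reduces the cost of simulation by at most a constant factor.

(iii) The drifting distribution $P$ enters $\Phi_\lambda$ only through the optimal decision. Its dimension affects neither the rate nor the constants, provided the likelihood ratio moments stay bounded.

(iv) For random-walk drift and bounded third derivatives, one black-box replication per period keeps pace with the data. In a Gaussian model, we find the exact order of the required effort in every decision dimension.

Section 2 defines the problem and the algorithm, and Section 3 summarizes the results. Sections 4 and 5 give the upper and lower bounds. Section 6 treats random-walk drift, and Section 7 concludes. The proofs are in the Supplementary Material (SM) following the references.

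**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^s}$ for the $L^s$ norm of a random quantity. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,p,\beta,\mu,L,h_0,W$, which are defined below.

## 2 PROBLEM AND ALGORITHM DESCRIPTION

### 2.1 Problem statement

Let $\mathcal X\subset\mathbb R^d$, $\Theta\subset\mathbb R^p$, and $D=d+p$, where $p=0$ is allowed. Let $\mathcal P$ be a family of distributions with known densities $w_P=dP/dQ$ relative to a distribution $Q$ from which we can sample. The choice $\mathcal P=\{Q\}$ gives the parametric simulator of [9].

A replication at $z=(x,\theta)$ with input $\omega$ returns an output $Y$. Given $(z,\omega)$, this output is independent of the past. We consider two types of simulator, indexed by $q$.

- *Black box* ($q=0$): $\mathbb E[Y\mid z,\omega]=F(z,\omega)$.
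- *Unbiased gradient* ($q=1$): $\mathbb E[Y\mid z,\omega]=\nabla_xF(z,\omega)$, and its integral under each $P\in\mathcal P$ is $\nabla_xf_P(z)$.

The true input model in period $t$ is $(\theta_t,P_t)\in\Theta\times\mathcal P$, and its optimal decision is $x_t^*$. The sequence of models is arbitrary. If it is random, our results apply conditionally on it.

At the start of period $t$, the data supply an estimate $(\hat\theta_t,\hat P_t)\in\Theta\times\mathcal P$, whose exact optimal decision is $\hat x_t$. Any estimator may be used. The true models and the estimates are independent of the simulation randomness. Define

$$z_t=(x_t^*,\theta_t),\qquad \hat z_t=(\hat x_t,\hat\theta_t),\qquad \mathcal E_T=\sum_{t=1}^T\mathbb E\|\hat z_t-z_t\|^2 .$$

We call $\{z_t\}$ the *path*. Neither $z_t$ nor $\hat z_t$ is observed. The term $\mathcal E_T$ is the error that would remain if every estimated problem were solved exactly, and corresponds to the benchmark of [9].

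An algorithm runs replications and implements $x_t\in\mathcal X$. Its expected regret is

$$R_T=\sum_{t=1}^T\mathbb E\big[f_{P_t}(x_t,\theta_t)-f_{P_t}(x_t^*,\theta_t)\big].$$

Its *effort* $S_T$ is the expected number of replications it runs. Given a price $\lambda>0$ per replication, its *cost* is $R_T+\lambda S_T$. Varying $\lambda$ traces the trade-off between regret and effort.

### 2.2 Algorithm definition

**MeSA** restarts gradient descent from the same point in every period, but keeps the replications used at each step. We call step $j$ *level* $j$. It has a radius $h_j$, a batch size $M_j$, a sampling rate $\nu_j$, and its own store of records.

To create a level-$j$ record with *anchor* $v\in\mathcal X\times\Theta$, draw $U$ uniformly from $[-1,1]^D$ and, independently, $\omega\sim Q$. Run one replication at $v+h_jU$ with input $\omega$, and save $(v,U,\omega,Y)$.

**Algorithm 1 (MeSA).** Memoized multi-period SA

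Given $y_0\in\mathcal X$, $\{h_j\}$, $\{M_j\}$, and $\{\nu_j\}$, begin with empty stores. In period $t$:

[1] Obtain $(\hat\theta_t,\hat P_t)$. Set $j:=0$ and $y_{t,0}:=y_0$.

[2] Set $u:=(y_{t,j},\hat\theta_t)$. If store $j$ has at least $M_j$ records anchored within distance $h_j$ of $u$, go to [4]. Otherwise, declare a *miss* at level $j$.

[3] If $\nu_j\ge M_j$, add $M_j$ records anchored at $u$ and go to [4]. Otherwise, add $\lfloor\nu_j\rfloor$ or $\lceil\nu_j\rceil$ such records, using a fresh coin so that the mean is $\nu_j$. Then implement $x_t:=y_{t,j}$ and end the period.

[4] Set $y_{t,j+1}:=\Pi_{\mathcal X}[\,y_{t,j}-L^{-1}G_j(u,\hat P_t)\,]$ and $j:=j+1$. Go to [2].

Here $\Pi_{\mathcal X}$ is Euclidean projection, and $G_j$ is the gradient estimator of Section 4.1. We call $u$ the *query*.

The restart is essential to our analysis. Because of it, an output stored at level $j$ never influences a query to level $j$, in any period. Records can thus be reused arbitrarily often without selection bias.

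## 3 OVERVIEW OF MAIN RESULTS

Fix an integer $\beta\ge2$ and $h_0\in(0,1]$. Let $\mathcal Z^+$ consist of the points within sup-norm distance $h_0$ of $\mathcal X\times\Theta$. The simulator can be run throughout $\mathcal Z^+$.

**Assumption 1.** *The set $\mathcal X\times\Theta$ is convex and compact, with diameter at most one. For each $P\in\mathcal P$, the function $f_P$ is $\beta$ times continuously differentiable on $\mathcal Z^+$, and its derivative of order $\beta$ has norm at most $L$. On $\mathcal X\times\Theta$, we have $\mu I\preceq\nabla_x^2f_P\preceq LI$ for some $\mu>0$.*

**Assumption 2.** *For every $t$, the ball of radius $h_0$ around $x_t^*$ lies in $\mathcal X$.*

**Assumption 3.** *Let $s=2\beta(D+2)$. For all $z\in\mathcal Z^+$ and $P\in\mathcal P$, with $\omega\sim Q$, we have $\|w_P(\omega)\|_{L^s}\le W$ and $\|w_P(\omega)Y\|_{L^s}\le W$.*

The results involve two exponents,

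$$a=2(\beta-1),\qquad b=2(\beta-q).$$

About $r^{-b}$ replications give a local model that yields sub-optimality of order $r^a$ throughout a ball of radius $r$. A black box with bounded third derivatives has $(a,b)=(4,6)$.

Let $n(z,r)$ count the periods $t\le T$ with $\|z_t-z\|\le r$. Define the *critical radius* and the path functional by

$$r_t=\min\{r>0:\ n(z_t,r)\,r^a\ge\lambda r^{-b}\},\qquad \Phi_\lambda=\sum_{t=1}^Tr_t^a .$$

At radius $r_t$, the regret incurred by all visits to a neighborhood first pays for simulating that neighborhood. Theorems 4.4 and 5.2 show that $\Phi_\lambda$ is the order of the cost that simulation must add.

It is useful to compare $\Phi_\lambda$ with a plan made in hindsight. A *plan* partitions $\{1,\dots,T\}$ into groups $\Gamma$ and assigns each a radius $r_\Gamma>0$ no smaller than the diameter of $\{z_t:t\in\Gamma\}$. Set

$$\Psi_\lambda=\inf_{\text{plans}}\sum_\Gamma\big(|\Gamma|\,r_\Gamma^a+\lambda r_\Gamma^{-b}\big).$$

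**Lemma 3.1.** *For all $t,t'$, we have $|r_t-r_{t'}|\le\|z_t-z_{t'}\|$. Moreover, $\Psi_\lambda\le(16^a+2^a)\Phi_\lambda$.*

Table 1 illustrates the resulting effort.

**Table 1.** Order of the effort that is necessary and sufficient for $R_T=O(T/N)$, with $q=0$, $\beta=3$, and $\mathcal E_T=O(T/N)$. Necessity is in the sense of Section 5. The Brownian rows refer to the model of Section 6, where $T=N^2$.

| Path of the optimal decision | Total effort | Effort per period |
|---|---|---|
| Constant, with $\theta_t$ fixed | $N^{3/2}$ | $N^{3/2}/T$ |
| Brownian, $d=1$ | $N^{7/4}$ | $N^{-1/4}$ |
| Brownian, $d=2$ | $N^2/\log N$ | $1/\log N$ |
| Brownian, $d\ge3$ | $N^2$ | $1$ |

## 4 MEMOIZED SA FRAMEWORK

### 4.1 Reusable gradient estimator

Let $\{\varphi_\alpha\}$ be an orthonormal basis of the polynomials of total degree at most $\beta-1$, under the uniform distribution on $[-1,1]^D$. The kernel $\mathcal K(U,\xi)=\sum_\alpha\varphi_\alpha(U)\varphi_\alpha(\xi)$ satisfies $\mathbb E[\pi(U)\mathcal K(U,\xi)]=\pi(\xi)$ for every such polynomial $\pi$.

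Given a query $u$, take the $M_j$ oldest level-$j$ records anchored within $h_j$ of $u$, and put $\xi_i=(u-v_i)/h_j$. Define

$$G_j(u,P)=\frac1{M_j}\sum_{i=1}^{M_j}w_P(\omega_i)\,Y_i\times
\begin{cases}h_j^{-1}\nabla\mathcal K(U_i,\xi_i),&q=0,\\ \mathcal K(U_i,\xi_i),&q=1.\end{cases}$$

The gradient of $\mathcal K$ is taken with respect to the first $d$ coordinates of $\xi$. The kernel transfers a record to a nearby $(x,\theta)$, and the likelihood ratio transfers it to any $P\in\mathcal P$.

### 4.2 Rate analysis

**Definition 4.1.** Let $h_j=h_0\rho^j$, where $\rho^{\beta-1}=1-\mu/(2L)$, and let $M_j=1+\lceil h_j^{-b}\rceil$. The *priced* version of **MeSA** uses $\nu_j=h_j^a/\lambda$. The *real-time* version uses $\nu_j=1$.

In both versions $\nu_j<M_j$ for large $j$, so every period ends. The real-time version runs exactly one replication per period. Neither version uses $T$ or any information about the drift.

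Set $e_{t,j}=\|y_{t,j}-\hat x_t\|$ if period $t$ reaches level $j$, and $e_{t,j}=0$ otherwise. The next two lemmas hold conditionally on all true and estimated input models.

**Lemma 4.2 (Error at each level).** *Under Assumptions 1 and 3 and Definition 4.1, $\|e_{t,j}\|_{L^s}\le Ch_j^{\beta-1}$ for all $t$ and $j$.*

Simulation error can send a query far from $\hat z_t$, to a region with no records. Such misses also tend to occur when the error is large. The following lemma controls both effects. Let $I_{t,j}$ indicate a miss at level $j$ in period $t$, and put

$$k_j=M_j/\nu_j,\qquad \eta=\frac1{2\beta},\qquad A_j(\Gamma)=\mathbb E\sum_{t\in\Gamma}I_{t,j}\big(h_j^a+e_{t,j}^2\big).$$

**Lemma 4.3 (Cost of misses).** *Under the same conditions, $A_j(\Gamma)\le C|\Gamma|h_j^a$ for every set $\Gamma$ of periods. If $\{\hat z_t:t\in\Gamma\}$ has diameter at most $3h_j$, then also*

$$A_j(\Gamma)\le C\,h_j^a\max\{1,k_j\}^{1-\eta}\,|\Gamma|^\eta .$$

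**Theorem 4.4 (Priced MeSA).** *Suppose Assumptions 1–3 hold. For either type of simulator, every $\lambda>0$, every $T$, and every sequence of input models, the priced version satisfies*

$$R_T+\lambda S_T\ \le\ C(\Psi_\lambda+\mathcal E_T)\ \le\ C'(\Phi_\lambda+\mathcal E_T).$$

**Theorem 4.5 (Real-time MeSA).** *Suppose Assumptions 1–3 hold and $q=0$. For every $T$ and every sequence of input models, the real-time version satisfies*

$$R_T\le C\inf_{\text{plans}}\sum_\Gamma\big(|\Gamma|\,r_\Gamma^a+r_\Gamma^{-2}\big)+C\mathcal E_T .$$

**Corollary 4.6 (Effort for a prescribed accuracy).** *Suppose Assumptions 1–3 hold, $0<h\le1$, and $\mathcal E_T=O(Th^a)$. Suppose the expected number of balls of radius $h$ needed to cover the path is at most $\mathcal N$. With $\lambda=Th^{a+b}/\mathcal N$, the priced version has $R_T=O(Th^a)$ and $S_T=O(\mathcal Nh^{-b})$.*

One may always take $\mathcal N=Ch^{-D}$. Consider a single decision variable, with $p=0$, $\beta=3$, and $\mathcal E_T=O(T/N)$. Then $O(N^{7/4})$ black-box replications suffice for average regret $O(1/N)$, however the input distribution moves within $\mathcal P$ and however long the horizon is.

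## 5 LOWER BOUND FOR EVERY PATH

Fix a problem $F$ and a sequence of input models satisfying Assumptions 1–3. Let $\mathcal G$ be the set of smooth functions $g$ on $\mathbb R^D$ whose derivatives of orders $0,\dots,\beta$ have norm at most $\mu h_0/4$.

*Problem $g$* replaces $F(z,\omega)$ by $F(z,\omega)+g(z)$. Its output is the appropriate conditional mean plus independent standard Gaussian noise. It satisfies Assumptions 1–3 with constants $\mu/2$, $2L$, $h_0/2$, and $CW$. In particular, its optimal decisions move by at most $\sup\|\nabla g\|/(\mu/2)\le h_0/2$.

We allow the algorithm to know $F$ and the entire sequence of true input models. It may run any number of replications at any time, choosing $z$ and $\omega$ adaptively. Only $g$ is unknown, and the input data carry no information about it.

**Lemma 5.1 (Packing bound).** *Take finitely many disjoint closed balls with centers $v_i\in\mathbb R^D$ and radii $\varrho_i/4$, where $\varrho_i\le1$. There is a family $\{g_\sigma\}\subset\mathcal G$, indexed by sign vectors $\sigma$ and not depending on the path, with the following properties.*

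*(i) For every algorithm and $\lambda>0$, the average of $R_T+\lambda S_T$ over $\sigma$ is at least*

$$c\sum_i\min\{n(v_i,\varrho_i/16)\,\varrho_i^a,\ \lambda\varrho_i^{-b}\}.$$

*(ii) Each $g_\sigma$ moves $z_t$ by at most $\varrho_i/16$ if $z_t$ is in ball $i$, and leaves it fixed if it is in no ball.*

**Theorem 5.2 (Local minimax cost).** *Suppose Assumptions 1–3 hold and $0<\lambda\le T$. For every algorithm, there is $g\in\mathcal G$ such that, on problem $g$,*

$$R_T+\lambda S_T\ge c\,\Phi_\lambda .$$

*Moreover, $g$ can be chosen so that the path functional of problem $g$ is at most $4^a\Phi_\lambda$.*

The last statement makes the comparison with Theorem 4.4 exact in order. On the same hard problems, **MeSA** has cost $O(\Phi_\lambda+\mathcal E_T)$. The lower bound concerns simulation only, and does not assert that a particular input estimator is optimal.

For a constant path, $\Phi_\lambda=T(\lambda/T)^{a/(a+b)}$. Taking $\lambda=T(K/N)^{(a+b)/a}$ with a large constant $K$ shows that average regret $O(1/N)$ requires effort of order $N^{b/a}$ for large $N$. Corollary 4.6 attains this order. The exponents $1$ and $3/2$ of [9] are the special cases $q=1$ and $(q,\beta)=(0,3)$.

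## 6 RANDOM-WALK DRIFT

Throughout this section, $q=0$ and $\beta=3$. Consider a parameter that takes random-walk steps of size $1/N$ and is observed once per period in unit noise. An average of the last $N$ observations has mean squared error $O(1/N)$. For a Gaussian walk, the steady-state Kalman filter has error of the same order, so $1/N$ is the natural target.

**Corollary 6.1 (One replication per period).** *Suppose Assumptions 1–3 hold, $N\ge1$, $T\ge N^{3/2}$, and $\mathcal E_T=O(T/N)$. Suppose also that, uniformly in $t$ and $k$,*

$$\mathbb E\max_{0\le i\le k}\|z_{t+i}-z_t\|^4=O(k^2/N^4).$$

*Then real-time **MeSA** has $R_T=O(T/N)$, without knowing $N$.*

The condition on the path holds when $z_t$ is a Lipschitz function of a random walk with centered steps whose fourth moments are $O(N^{-4})$.

The black-box penalty disappears for the following reason. Accuracy $1/N$ requires $N^{3/2}$ replications in a region of radius $N^{-1/4}$. The walk takes about $N^{3/2}$ periods to leave such a region, although its data become stale after only $N$ periods.

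To determine when less effort suffices, consider the following model. Let $p=0$, $T=N^2$, $\mathcal X=\{\|x\|\le1/2\}$, and $F(x,\omega)=\|x\|^2/2-x^\top\omega$. Let $Q$ be standard Gaussian, and let $\mathcal P$ contain its translates with means of norm at most $1/8$. The mean of $P_t$ is

$$m_t=\tfrac18\Pi\big(B(t/T)\big),$$

where $B$ is standard Brownian motion in $\mathbb R^d$ and $\Pi$ projects onto the unit ball. One observation from $P_t$ arrives in each period. Define $\mathcal G$ with $\mu=L=1$ and $h_0=1/8$. Expectations now include $B$.

**Theorem 6.2 (Effort under Brownian drift).** *In this model, let $S^*(N)$ equal $N^{7/4}$ for $d=1$, $N^2/\log N$ for $d=2$, and $N^2$ for $d\ge3$.*

*(i) With a moving-average input estimate and a suitable $\lambda$, priced **MeSA** has $R_T=O(T/N)$ and $S_T=O(S^*(N))$, uniformly over $g\in\mathcal G$.*

*(ii) Fix $C_0>0$ and let $N$ be sufficiently large. Any algorithm with $R_T\le C_0T/N$ for all $g\in\mathcal G$ has $S_T\ge c\,S^*(N)$ for some $g\in\mathcal G$, even if it knows $B$ in advance. Here $c$ depends on $C_0$ and $d$.*

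Thus the effort per period can tend to zero exactly when Brownian motion in the decision space is recurrent.

## 7 CONCLUDING REMARKS AND FUTURE WORK

For smooth, strongly convex multi-period SO, the simulation cost of a drifting system is governed by the critical radii of its path. **MeSA** attains this cost up to constants and input estimation error, without forecasting the drift.

Several limitations remain. The constants may be exponential in $d+p$, and $W$ may be exponential in the number of random inputs used by one replication. **MeSA** requires $\beta$, $\mu$, $L$, and $h_0$. We count replications, but not storage or reweighting operations, and we report no numerical experiments. The lower bound assumes independent output noise, so it does not cover further gains from common random numbers. Theorem 4.5 is an upper bound only, and the optimal regret of each path under a hard per-period budget remains open.

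## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 3.1

The function $r\mapsto n(z_t,r)r^{a+b}$ is increasing and right-continuous, and it tends to zero as $r\downarrow0$. Hence $r_t$ is well defined and positive. Since $n(z_{t'},r+\|z_t-z_{t'}\|)\ge n(z_t,r)$, the Lipschitz property follows.

Process the periods in nondecreasing order of $r_t$. If an existing leader $\ell$ satisfies $\|z_t-z_\ell\|\le4r_t$, attach $t$ to one such leader. Otherwise, make $t$ a leader and attach it to itself.

For each leader $\ell$ and $i\ge0$, form a group from its attached periods with $2^ir_\ell\le r_t<2^{i+1}r_\ell$. Assign this group the radius $16\cdot2^ir_\ell$. This radius bounds the group's diameter and is at most $16r_t$ for every member. Summing the geometric series in $i$ gives

$$\Psi_\lambda\le16^a\Phi_\lambda+\sum_\ell\lambda r_\ell^{-b}\le16^a\Phi_\lambda+\sum_\ell n(z_\ell,r_\ell)\,r_\ell^a .$$

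The balls of radius $r_\ell$ around the leaders are disjoint. Every period $t$ in the ball of $\ell$ has $r_t\ge r_\ell/2$. Otherwise, $t$ would have been processed before $\ell$ and attached to a leader within $4r_t<2r_\ell$ of $z_t$. That leader would lie within $3r_\ell$ of $z_\ell$, so $\ell$ could not have become a leader. The last sum is therefore at most $2^a\Phi_\lambda$. ∎

### B Proof of Lemma 4.2

Condition on all true and estimated models. Give each level its own independent supply of coins and of random variables for generating records. Let $\mathcal F_j$ contain the supplies of all levels below $j$ and the coins of level $j$.

Every period starts from $y_0$. Consequently, $\mathcal F_j$ determines which periods reach level $j$ and their queries. By induction on $t$, it also determines the misses, the anchors, and the records selected at level $j$, since these depend only on queries and counts. Given $\mathcal F_j$, the selected records are therefore independent, each with its prescribed distribution.

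Fix a query $u$ for which Step [4] is executed, and write $h=h_j$ and $P=\hat P_t$. For a selected anchor $v$, we have $\xi=(u-v)/h\in[-1,1]^D$. The kernel and its gradient are bounded on this cube.

If $q=0$, the conditional mean of the corresponding summand is

$$h^{-1}\mathbb E\big[f_P(v+hU)\nabla\mathcal K(U,\xi)\big].$$

Replace $f_P$ by its Taylor polynomial of degree $\beta-1$ at $u$. By the reproducing property, the polynomial contributes exactly $\nabla_xf_P(u)$. The remainder is at most $Ch^\beta$, so the bias is at most $Ch^{\beta-1}$. If $q=1$, the same bound follows from the Taylor polynomial of $\nabla_xf_P$ of degree $\beta-2$.

Each summand has conditional $L^s$ norm at most $Ch^{q-1}$. The Marcinkiewicz–Zygmund inequality [4] implies that an average of $M$ independent centered variables, each with $L^s$ norm at most $V$, has $L^s$ norm at most $C_sV/\sqrt M$ for $s\ge2$. Applying this to each coordinate gives, conditionally on $\mathcal F_j$,

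$$\|G_j(u,P)-\nabla_xf_P(u)\|_{L^s}\le Ch^{\beta-1}+Ch^{q-1}M_j^{-1/2}\le C_1h^{\beta-1}.$$

The map $x\mapsto\Pi_{\mathcal X}[x-L^{-1}\nabla_xf_P(x,\hat\theta_t)]$ fixes $\hat x_t$ and has Lipschitz constant at most $1-\mu/L$. Minkowski's inequality now yields

$$\|e_{t,j+1}\|_{L^s}\le(1-\mu/L)\|e_{t,j}\|_{L^s}+(C_1/L)h_j^{\beta-1}.$$

We have $e_{t,0}\le1$ and $h_{j+1}^{\beta-1}=(1-\mu/(2L))h_j^{\beta-1}$. Induction proves the lemma with $C=\max\{h_0^{1-\beta},\,2C_1/\mu\}$. ∎

### C Proof of Lemma 4.3

The first bound follows from Lemma 4.2. For the second, write $h=h_j$, $n=|\Gamma|$, and $K=\max\{1,k_j\}$. If $n\le K$, the first bound implies the second, so assume $n>K$.

*Misses in a small set.* Fix a set $H\subset\mathbb R^D$ of diameter at most $h$. Once $M_j$ level-$j$ records are anchored in $H$, no query in $H$ can miss at that level.

If $\nu_j\ge M_j$, there is thus at most one miss in $H$. Otherwise, successive misses in $H$ add independent, identically distributed numbers of records with mean $\nu_j$. When their sum first reaches $M_j$, it is at most $2M_j$. By Wald's identity, the expected number of these misses is at most $2M_j/\nu_j$. In both cases it is at most $2K$.

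*Misses in the group.* Set $\Lambda=(n/K)^{1/s}\ge1$. The queries from $\Gamma$ with $e_{t,j}\le\Lambda h$ lie in a fixed ball of radius $(\Lambda+3)h$. This ball can be covered by $C\Lambda^D$ sets of diameter at most $h$.

By Lemma 4.2 and $h^{\beta-1}\le h$, each period has $e_{t,j}>\Lambda h$ with probability at most $C\Lambda^{-s}$. Therefore

$$\mathbb E\sum_{t\in\Gamma}I_{t,j}\le CK\Lambda^D+Cn\Lambda^{-s}\le CK(n/K)^{D/s}.$$

*Errors at the misses.* Hölder's inequality, applied jointly to the sum and the expectation, gives

$$\mathbb E\sum_{t\in\Gamma}I_{t,j}e_{t,j}^2
\le\Big(\sum_{t\in\Gamma}\mathbb Ee_{t,j}^s\Big)^{2/s}\Big(\mathbb E\sum_{t\in\Gamma}I_{t,j}\Big)^{1-2/s}
\le Ch^aK(n/K)^{(D+2)/s}.$$

Since $(D+2)/s=\eta$, the last two displays prove the claim. ∎

### D Proofs of Theorems 4.4 and 4.5 and Corollary 4.6

Condition on all true and estimated models, and define

$$V=\sum_{j\ge0}\min\{1,k_j\}\,A_j(\{1,\dots,T\}).$$

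By Assumptions 1 and 2, the regret in period $t$ is at most

$$\tfrac L2\|x_t-x_t^*\|^2\le L\|x_t-\hat x_t\|^2+L\|\hat z_t-z_t\|^2 .$$

A period ends at a miss with $k_j>1$, where $\|x_t-\hat x_t\|=e_{t,j}$. Thus the conditional expected regret is at most $LV+L\sum_t\|\hat z_t-z_t\|^2$.

In the priced version, a miss has expected expense $\lambda\min\{\nu_j,M_j\}=\min\{1,k_j\}h_j^a$. Hence the conditional expected expense is at most $V$. It remains to bound $V$.

We have $k_j\le3\kappa h_j^{-\gamma}$, where

$$(\kappa,\gamma)=(\lambda,\,a+b)\ \text{ in Theorem 4.4},\qquad(\kappa,\gamma)=(1,\,b)\ \text{ in Theorem 4.5}.$$

In both cases $(1-\eta)\gamma>a$. In the first, this follows from $b\ge a$ and $\eta\le1/4$. In the second, $(1-\eta)b=2\beta-1=a+1$.

Fix a plan and one of its groups $\Gamma$, with size $n$ and radius $r$. Divide the pairs $(t,j)$ with $t\in\Gamma$ into three classes.

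1. Suppose $h_j<r$. The first bound of Lemma 4.3 gives a total contribution of at most $Cnr^a$, because the radii decrease geometrically.

2. Suppose $r\le h_j<\|\hat z_t-z_t\|$. The same bound gives at most $C\sum_{t\in\Gamma}\|\hat z_t-z_t\|^a$.

3. Suppose $h_j\ge\max\{r,\|\hat z_t-z_t\|\}$. For fixed $j$, the corresponding points $\hat z_t$ have diameter at most $3h_j$, so the second bound of Lemma 4.3 applies.

Since $\min\{1,k\}\max\{1,k\}^{1-\eta}\le k^{1-\eta}$, the third class contributes at most

$$C\sum_{j:\,h_j\ge r}h_j^a(\kappa h_j^{-\gamma})^{1-\eta}n^\eta
\le C(nr^a)^\eta(\kappa r^{a-\gamma})^{1-\eta}
\le C\big(nr^a+\kappa r^{a-\gamma}\big).$$

The first inequality sums a geometric series, using $(1-\eta)\gamma>a$. The second is the weighted arithmetic–geometric mean inequality.

Now $\|\hat z_t-z_t\|^a\le\|\hat z_t-z_t\|^2$, because $a\ge2$ and the domain has diameter at most one. Sum over groups, take the infimum over plans, and average over the estimates.

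In the priced case, $\kappa r^{a-\gamma}=\lambda r^{-b}$. Together with Lemma 3.1, this proves Theorem 4.4. In the real-time case, $\kappa r^{a-\gamma}=r^{-2}$, which proves Theorem 4.5.

For Corollary 4.6, assign each period to a covering ball and use radius $2h$ for each group. This gives $\mathbb E\Psi_\lambda\le T(2h)^a+\lambda\mathcal Nh^{-b}=O(Th^a)$. Theorem 4.4 then bounds both $R_T$ and $\lambda S_T$ by $O(Th^a)$. ∎

### E Proofs of Lemma 5.1 and Theorem 5.2

**Proof of Lemma 5.1.** Fix a smooth function $\chi$, supported in the open ball of radius $1/4$, that equals the first coordinate on the ball of radius $1/8$. Set

$$g_\sigma(z)=\epsilon\sum_i\sigma_i\varrho_i^\beta\,\chi\big((z-v_i)/\varrho_i\big),\qquad\sigma_i\in\{-1,1\}.$$

The supports are disjoint and $\varrho_i\le1$. We can therefore choose $\epsilon>0$, depending only on $D,\beta,\mu,h_0$, so that $g_\sigma\in\mathcal G$ and $2\epsilon\sup\|\nabla\chi\|/\mu\le1/16$.

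The perturbed objective is $\mu/2$-strongly convex in $x$. Its gradient at $z_t$ is $\nabla_xg_\sigma(z_t)$, so its minimizer lies within $2\|\nabla_xg_\sigma(z_t)\|/\mu$ of $x_t^*$. This proves (ii).

Fix $i$ and all signs other than $\sigma_i$. Denote the two remaining problems by $+$ and $-$. Call $t$ *captured* if $\|z_t-v_i\|\le\varrho_i/16$.

For a captured period, let $x^\pm$ be the two minimizers. They are interior points, and by (ii) the points $(x^\pm,\theta_t)$ lie within $\varrho_i/8$ of $v_i$. The perturbation is linear there. The optimality conditions thus give

$$\nabla_xf_{P_t}(x^\pm,\theta_t)=\mp\epsilon\varrho_i^{\beta-1}(1,0,\dots,0)^\top .$$

It follows that $\|x^+-x^-\|\ge2\epsilon\varrho_i^{\beta-1}/L$. By strong convexity, the two regrets of any decision in that period sum to at least

$$\frac\mu8\|x^+-x^-\|^2\ge c\varrho_i^a .\tag{E.1}$$

Let $J_i$ be the number of replications run in ball $i$. The conditional output means of the two problems agree outside this ball. Inside it, they differ by at most $C\varrho_i^{\beta-q}$. By the chain rule for relative entropy under adaptive sampling, the laws of the complete histories satisfy

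$$\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le C\varrho_i^b\,\mathbb E_+J_i .$$

If the right side exceeds $1/2$, then $\lambda\mathbb E_+J_i\ge c\lambda\varrho_i^{-b}$. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. In that case, (E.1) shows that the two expected regrets sum to at least $c\varrho_i^a$ in every captured period.

In either case, the regret of the captured periods plus $\lambda J_i$, averaged over $\sigma_i$, has expectation at least

$$c\min\{n(v_i,\varrho_i/16)\varrho_i^a,\ \lambda\varrho_i^{-b}\}.$$

Different balls capture different periods and contain different replications. Averaging over the other signs and summing over $i$ proves (i). ∎

**Proof of Theorem 5.2.** The path has diameter at most one and $\lambda\le T$, so every $r_t\le1$. Give period $t$ the score $\psi_t=n(z_t,r_t/16)\,r_t^a$. By minimality of $r_t$,

$$\psi_t\le16^{a+b}\lambda r_t^{-b}.\tag{E.2}$$

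Repeatedly select a remaining period $\ell$ of largest score, and delete all remaining periods within distance $2r_\ell/3$ of $z_\ell$. The scores are not updated.

The balls of radius $r_\ell/4$ around the selected points are disjoint. Indeed, a later selection $\ell'$ lies at some distance $\delta>2r_\ell/3$ from $z_\ell$. Lemma 3.1 then gives $(r_\ell+r_{\ell'})/4\le(2r_\ell+\delta)/4<\delta$.

Every period deleted with $\ell$ has $r_t\in[r_\ell/3,\,5r_\ell/3]$. A volume comparison shows that these periods can be covered by at most $65^D$ balls of radius $r_\ell/48$, centered at points among them. A covering ball centered at $z_t$ contains at most

$$n(z_t,r_t/16)=\psi_t/r_t^a\le\psi_\ell(3/r_\ell)^a$$

periods. The deleted periods therefore contribute at most $65^D5^a\psi_\ell$ to $\Phi_\lambda$. Consequently, $\sum_\ell\psi_\ell\ge c\Phi_\lambda$.

Apply Lemma 5.1 with centers $z_\ell$ and $\varrho_\ell=r_\ell$. By (E.2), the average cost over $\sigma$ is at least $c\sum_\ell\psi_\ell$. Some $g_\sigma$ thus has cost at least $c\Phi_\lambda$.

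Finally, let $z_t^\sigma$ be the perturbed path. A period in ball $\ell$ has $r_t\ge3r_\ell/4$, so Lemma 5.1(ii) gives $\|z_t^\sigma-z_t\|\le r_t$ for every $t$. If $\|z_{t'}-z_t\|\le r_t$, then $r_{t'}\le2r_t$, and hence $\|z_{t'}^\sigma-z_t^\sigma\|\le4r_t$. Each perturbed critical radius is therefore at most $4r_t$. ∎

### F Proofs of Corollary 6.1 and Theorem 6.2

Throughout, $(a,b)=(4,6)$ and $h=N^{-1/4}$.

**Proof of Corollary 6.1.** Divide the horizon into consecutive blocks of length at most $\tau=\lceil N^{3/2}\rceil$. There are $O(T/\tau)$ blocks. Assign each block the larger of $h$ and the diameter of its part of the path. Its expected contribution to the bound of Theorem 4.5 is

$$O\big(\tau(h^4+\tau^2/N^4)+h^{-2}\big)=O(N^{1/2}).$$

The total is $O(T/N)$. ∎

**Proof of Theorem 6.2.** For small $\delta$, let $\mathcal N_d(\delta)$ equal $\delta^{-1}$, $\delta^{-2}/\log(1/\delta)$, or $\delta^{-2}$ for $d=1$, $d=2$, or $d\ge3$, respectively. Then $S^*(N)$ has the same order as $\mathcal N_d(h)h^{-6}$. Assumption 3 holds because Gaussian likelihood ratios with bounded means have uniformly bounded moments of every fixed order.

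*(i)* Estimate $m_t$ by averaging the last $\min\{t,N\}$ observations and projecting onto the ball of radius $1/8$. The mean squared error is at most $C/\min\{t,N\}+CN/T$. For every $g\in\mathcal G$, strong convexity makes the optimal decision a 2-Lipschitz function of the mean. Hence $\mathcal E_T=O(T/N)$.

The path is a Lipschitz image of $B([0,1])$. We claim that its expected covering number at radius $h$ is $O(\mathcal N_d(h))$.

- For $d=1$, this follows from boundedness of $\mathcal X$.
- For $d\ge3$, split $[0,1]$ into $\lceil h^{-2}\rceil$ equal intervals. By Brownian scaling, each piece needs $O(1)$ balls in expectation.
- For $d=2$, the expected area of the $\delta$-neighborhood of $B([0,1])$ is $O(1/\log(1/\delta))$ as $\delta\downarrow0$ [11, 19]. A maximal $2\delta$-separated subset of $B([0,1])$ gives disjoint disks of radius $\delta$ inside this neighborhood. Comparing areas proves the claim.

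Corollary 4.6 now gives (i).

*(ii)* Let $\varrho=Kh$, where $K\ge1$ will be fixed below, and take $N$ large. The Gaussian density bound gives $\mathbb P(\|B(u)\|\le\delta)\le\min\{1,C(\delta^2/u)^{d/2}\}$. Summing over time lags, for each $t$,

$$\mathbb E\,\#\{t':\|B(t'/T)-B(t/T)\|\le8\varrho\}\le C_2T/\mathcal N_d(8\varrho).$$

Let $p_0>0$ be the probability that $B$ stays in the unit ball during $[0,1]$. On that event, the unperturbed path is $z_t=B(t/T)/8$. Put

$$\bar n=\frac{2C_2T}{p_0\,\mathcal N_d(8\varrho)},\qquad\lambda=\bar n\varrho^{10}.$$

By Markov's inequality, $\mathbb P(n(z_t,\varrho)\le\bar n)\ge p_0/2$ for every $t$.

Take a cubic lattice of spacing $\varrho$, with a uniform random shift independent of $B$. Apply Lemma 5.1 with $\varrho_i=\varrho$ to the lattice points whose balls meet $\mathcal X$. Each $z_t$ is captured with a positive probability depending only on $d$.

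If ball $i$ captures a period with $n(z_t,\varrho)\le\bar n$, then it captures at most $\bar n$ periods. Its term in Lemma 5.1(i) then equals $\varrho^4$ times the number of periods it captures. Averaging over $B$, the shift, and the signs gives cost at least $c_1T\varrho^4$, where $c_1$ does not depend on $K$.

The perturbations do not depend on $B$. Some fixed $g\in\mathcal G$ therefore satisfies

$$R_T+\lambda S_T\ge c_1K^4\,T/N .$$

Choose $K$ so that $c_1K^4\ge2C_0$. Since $R_T\le C_0T/N$, we conclude that

$$S_T\ge\frac{C_0T}{N\lambda}\ge c\,\mathcal N_d(h)\,h^{-6}\ge c'S^*(N).\qquad∎$$
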